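# How far Binary Segmentation can be from the optimal segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how much can be gained by replacing Binary Segmentation with an exact changepoint search such as PELT. Our focus is the least-squares cost, in the worst case over data sets of length $n$. We show that when both methods fit $m$ changepoints, the cost of Binary Segmentation is at most $n^4$ times the optimum. For $4\le m=o(n)$ this is sharp to within a factor of $16+o(1)$. Additional changepoints help only slowly. For $m$ between 4 and a small constant fraction of $n$, allowing $j\le m/25$ more leaves a worst-case ratio of order $n^4/(j+1)^3$. For $m\ge6$, allowing a total of $k$, with $2m\log_2\log_2(n/m)\le k\le n/4$ and $k\ge 2m$, leaves a ratio of order $nm/k$. For the penalised cost that PELT minimises, the worst-case ratio is of order $\sqrt n$ even when the complete tree of splits is pruned optimally.

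## 1. INTRODUCTION

Anyone segmenting a long series must choose between an exact search and a greedy one. The standard greedy method is Binary Segmentation (Scott and Knott, 1974), which is also the one-dimensional case of the CART algorithm (Breiman et al., 1984). Exact search became practical for long series with the PELT method of Killick, Fearnhead and Eckley (2012), and has since been made faster still (Maidstone et al., 2017; Runge et al., 2025).

Killick et al. (2012) argue for exactness by measuring how far the cost of Binary Segmentation lies above the optimum. They do this when Binary Segmentation selects its own number of changepoints. They also do it when it is forced to fit as many as PELT, a variant they call subBS. Their evidence is empirical, and leaves open how large the advantage of exact search can be.

We answer this question for the least-squares cost. SubBS is always within a factor $n^4$ of the optimum, and an example with four changepoints attains $(1/16-o(1))n^4$. We then allow Binary Segmentation $k$ changepoints against the exact method's $m$, for $m\ge 6$ and $k$ up to a small constant fraction of $n$. We find the order of the worst-case ratio when $k$ is close to $m$, and when $k$ exceeds a multiple of $m\log\log(n/m)$. In between, our upper and lower bounds have the same form but different constants in an exponent. We also find the worst-case ratio after optimal pruning, and for a variant that scans all sub-intervals.

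Section 2 gives notation and reviews existing guarantees. The results are stated in Section 3, and Section 4 constructs the examples that prove the lower bounds. Section 5 discusses what remains open. The upper bounds are proved in the Appendix.

## 2. BACKGROUND

Let $y_1,\ldots,y_n$ be real numbers. The segment $(a,b]$ contains $y_{a+1},\ldots,y_b$. Its mean is $\bar y_{(a,b]}$ and its cost is
$$\mathcal C(a,b)=\sum_{i=a+1}^b\big(y_i-\bar y_{(a,b]}\big)^2 .$$
For a set of changepoints $\mathcal A\subset\{1,\ldots,n-1\}$, let $Q(\mathcal A)$ be the total cost of the resulting segments. For a penalty $\beta>0$, write
$$E_m=\min_{|\mathcal A|\le m}Q(\mathcal A),\qquad F=\min_{m\ge0}\,(E_m+\beta m).$$
PELT computes $F$. Since $(u-v)^2\le 2u^2+2v^2$,
$$\sum_{t\notin\mathcal A}(y_t-y_{t+1})^2\le 4Q(\mathcal A). \tag{1}$$
Any single term of this sum is at most $2Q(\mathcal A)$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

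### 2.1 Binary Segmentation

For a given segment $(a,b]$ and $a\le t\le b$, put
$$S(t)=\sum_{i=a+1}^t\big(y_i-\bar y_{(a,b]}\big),\qquad \sigma(t)=\sqrt{\frac{(t-a)(b-t)}{b-a}} .$$
For $a<t<b$ the CUSUM statistic is
$$Z(a,t,b)=\frac{S(t)}{\sigma(t)}=\sigma(t)\big(\bar y_{(a,t]}-\bar y_{(t,b]}\big).$$
The *gain* from splitting at $t$ is
$$G(a,t,b)=\mathcal C(a,b)-\mathcal C(a,t)-\mathcal C(t,b)=Z(a,t,b)^2 .$$

Binary Segmentation (BS) starts from $(0,n]$. At each step it makes the split of largest gain among all current segments. Let $\mathcal T_k$ be its first $k$ changepoints, and let $B_k=Q(\mathcal T_k)$. The usual stopping rule halts once the largest gain is at most $\beta$. SubBS halts at $k=m$, where $m$ is the number of changepoints found by PELT.

For $1\le m\le k<n$ we study
$$R(n,m,k)=\sup\{B_k/E_m:\ y\in\mathbb R^n,\ E_m>0\}.$$
All our upper and lower bounds hold however ties are broken.

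### 2.2 Existing guarantees

The closest earlier result is due to Venkatraman (1992). He showed that on piecewise constant data the absolute CUSUM is maximised at a changepoint, so that $E_m=0$ implies $B_m=0$. Lemma 3.2 below is a quantitative form of this fact. Venkatraman (1992) and Fryzlewicz (2014) prove consistency under random noise, given conditions on the spacing and size of the changes.

It is well known that BS need not find the least-squares fit (see Fearnhead and Fryzlewicz, 2024), and that it can overlook a short feature inside a long segment (Olshen et al., 2004). We use the latter effect in our examples. We also use alternating sequences, which Hocking (2024) gives as a worst case for running time.

Approximation guarantees exist for other segmentation algorithms (Guha et al., 2006; Terzi and Tsaparas, 2006; Tatti, 2019). BS is forward regression on step functions, and general guarantees for greedy regression depend on the coherence or the sparse eigenvalues of the design (Tropp, 2004; Das and Kempe, 2011). These degenerate as $n$ grows, because neighbouring steps are almost collinear. We know of no earlier determination of the order of $R$.

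## 3. THE WORST-CASE ADVANTAGE OF EXACT SEARCH

We begin with subBS.

**Theorem 3.1.** *For all data and all $1\le m<n$,*
$$B_m\le n^4E_m .$$
*Conversely, for $m\ge4$,*
$$R(n,m,m)\ge\big(\tfrac1{16}-o(1)\big)(n-m)^4\qquad\text{as } n-m\to\infty .$$
*When $n-m$ is large, PELT finds exactly $m$ changepoints in the example for every $1\le\beta\le(n-m)/17$.*

**Proof.** See Sections A.2 and 4.2. $\square$

A guarantee exists at all because $\sigma$ is strictly concave. If BS splits inside a segment of the optimal fit, then the data in that segment must vary by a definite amount.

**Lemma 3.2.** *Suppose that $t$ maximises $G(a,\cdot,b)$, with value $g^2$, and let $D=\min(t-a,b-t)$. Then for all $a\le p<t<q\le b$,*
$$G(p,t,q)\ge g^2\max\left\{\frac{2}{(b-a)^3},\ \frac1{256D^3}\right\}.$$

**Proof.** See Section A.1. $\square$

Each misplaced split therefore accounts for at least $2g^2/n^3$ of the optimal cost. Each changepoint that BS fails to find accounts for at most $2ng^2$ of its excess cost. The quotient of these two amounts is $n^4$.

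### 3.1 Additional changepoints

One might hope that a modest number of further splits would repair the damage. The next result shows that it does not.

**Theorem 3.3.**

*(a) We always have $R(n,m,m+j)\le 2048\,n^4/(j+1)^3$. If $4\le m\le cn$ and $0\le j\le m/25$, then also $R(n,m,m+j)\ge c\,n^4/(j+1)^3$.*

*(b) If $m\ge6$ and $26m/25\le k\le n/4$, then*
$$c\,\frac{nm}{k}\Big(\frac nm\Big)^{2^{-12k/m}}\ \le\ R(n,m,k)\ \le\ C\,\frac{nm}{k}\Big(\frac nm\Big)^{C\,2^{-k/(2m)}} .$$

**Proof.** See Sections A.2, A.4 and 4.2. $\square$

Within the range of (b), the ratio is of order $nm/k$ once $k\ge2m\log_2\log_2(n/m)$. The double logarithm is needed: if $k\le (m/13)\log_2\log_2(n/m)$ and $n/m\to\infty$, the ratio is of larger order than $nm/k$. Note also that no $k=o(n)$ guarantees a cost within a constant factor of the optimum with six changepoints.

The upper bound in (b) rests on a count of the splits that BS can make before its gain becomes small.

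**Proposition 3.4.** *There is an absolute constant $C_0\ge1$ such that the following holds for all data, $1\le m<n$, $\lambda>0$ and $0<\nu\le10^{-5}$. If the first $k$ steps of BS all have gain at least $\lambda$, then*
$$k\le C_0\Big(m+\frac{E_m}{\nu\lambda}\Big)+m\log_2\Big(1+\frac{2\log(2en/m)}{\log(1/\nu)}\Big).$$

**Proof.** See Section A.3. $\square$

The reason for the double logarithm is as follows. BS can make many misplaced splits at little cost to the optimal fit only by closing in on a group of changepoints from alternate sides. When it does so, its gain is roughly squared at each step.

### 3.2 Penalised costs

Running BS until every segment is a single point gives a binary tree. A *pruning* is a set of its splits that contains the ancestors of each of its members. Each $\mathcal T_k$ is a pruning. Selecting the pruning of least penalised cost is the cost-complexity method of Breiman et al. (1984).

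**Theorem 3.5.** *Let $\beta>0$, and let $n$ be sufficiently large.*

*(a) Under the usual stopping rule, the penalised cost of BS is always at most $3nF$. For some data with $F>0$ it is at least $nF/12$.*

*(b) We always have $\min_k(B_k+\beta k)\le C\sqrt n\,F$. For some data with $F>0$, every pruning has penalised cost at least $\sqrt n\,F/44$.*

**Proof.** See Sections A.4 and 4.3. $\square$

Part (a) quantifies a familiar weakness. Part (b) shows how much of it can be removed by any rule for stopping or pruning.

### 3.3 Scanning sub-intervals

Wild and seeded Binary Segmentation (Fryzlewicz, 2014; Kovács et al., 2023) look for changes within shorter intervals. We consider the following family of such methods. At each step a *scanning variant* examines the current segments together with some of their sub-intervals. It adds the point $t$ that maximises $G(a,t,b)$ over the intervals $(a,b]$ examined.

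**Theorem 3.6.** *If $4\le m\le n/2$, $n-m$ is even and $n$ is large, there are data with $E_m>0$ on which every scanning variant has cost at least $cn^3E_m$ after $m$ steps. The variant that examines all sub-intervals always has cost at most $(n^3+1)E_m$ after $m$ steps.*

**Proof.** See Sections A.4 and 4.4. $\square$

## 4. EXAMPLES

### 4.1 Four building blocks

We say that a block of data *absorbs* $r$ steps if the first $r$ steps of BS on that block all have gain greater than 1, however ties are broken.

*Hidden block.* Take a length $\ell$ and an integer $1\le u\le\ell/4$. Let the partial sums of the data equal $\sqrt{\ell/8}$ at $u$ points of $[\ell/4,3\ell/4]$ spaced two apart, and be zero elsewhere. The block has cost $u\ell/4$ and is fitted exactly with at most $2u+1$ changepoints. Since $\sigma^2\ge3\ell/16$ on $[\ell/4,3\ell/4]$, every split of the block has gain at most $2/3$.

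*Alternating block.* Take $2,-2,2,\ldots$, of length $r+1$. Its cost is at most $4(r+1)$. Removing the first point from any segment of length at least two gains at least $(4/3)^2$. The block therefore absorbs $r$ steps.

*Plateau block.* Take a large length $\ell$, put $d=\lfloor\ell/2\rfloor$, and let $\sigma$ refer to $(0,\ell]$. Let the partial sums be $\sigma(d\pm1)$ at $d\pm1$, be $\sigma(d)+\ell^{-2}$ at $d$, and be zero elsewhere. The gain is 1 at $d\pm1$ and exceeds 1 at $d$, so the first split is at $d$.

The values $y_{d-1}$ and $-y_{d+2}$ are $(\frac12+o(1))\sqrt\ell$. The values $y_d$ and $y_{d+1}$ are $o(1)$, and all others are zero. Direct differentiation gives $\sigma''=-1/(4\sigma^3)$, so $y_d-y_{d+1}=(2+o(1))\ell^{-3/2}$. Hence the four changepoints $d\pm1,d\pm2$ leave a cost of $(2+o(1))\ell^{-3}$. The data jump by $(\frac12+o(1))\sqrt\ell$ at each of them.

After the first split, each large value is one of the two outermost points at an end of its segment. That segment offers a gain of order $\ell$ until the value is isolated, which takes at least two splits. So the block absorbs five steps.

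*Spiral block.* Take integers $r\ge1$ and $\Lambda\ge100$, and put
$$w_j=\Lambda^{2^r-2^{r+1-j}}\quad(1\le j\le r+1),\qquad w_{r+2}=\Lambda^{2^r},\qquad M=3\sqrt{w_{r+1}} .$$
Then $w_1=1$ and $w_{j+1}\ge\Lambda w_j$. Let $\varepsilon_j=2M/w_{j+1}$ for $j\le r$, and let $\varepsilon_{r+1}=\varepsilon_{r+2}=0$.

Let $I_0$ be a single point of value $M$. Form $I_j$ by attaching to $I_{j-1}$ a run $P_j$ of $w_j$ copies of $\varepsilon_j$, alternately on the left and on the right. The block is $I_{r+2}$, and has length at most $2\Lambda^{2^r}$. Since $w_j\varepsilon_j^2=36/\Lambda$ for $j\le r$, the two changepoints around $I_0$ leave a cost of at most $36r/\Lambda$.

We claim that the block absorbs $r$ steps. It is enough to show that, for $3\le i\le r+2$, the unique best split of $I_i$ removes $P_i$ and has gain above 1.

By symmetry suppose that $P_i$ is on the left. Subtract $\varepsilon_i$ from every value in $I_i$, so that $P_i$ is zero and all values are non-negative. The values outside $I_0$ sum to at most $4M/\Lambda\le0.04M$, and the total $T$ lies in $[0.98M,1.04M]$. Write $L=|I_i|$ and $x_0=|I_{i-1}|$. Then $w_{i-1}\le x_0\le1.03w_{i-1}$ and $L\ge2x_0$.

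Let $\mu_x$ be the mean of the last $x$ points. The split just before them has gain
$$\frac{(\mu_x-T/L)^2}{1/x-1/L}. \tag{2}$$
For $x\ge x_0$ this equals $T^2(1/x-1/L)$, which is strictly decreasing in $x$. At $x_0$ it is at least $T^2/(2x_0)>1$.

For $x<x_0$ we have $0\le\mu_x\le T/x_0$. There are two cases.

- If the last $x$ points include $I_0$, they are obtained from $I_{i-1}$ by deleting values of size at least $\varepsilon_{i-2}-\varepsilon_i\ge1.9M/w_{i-1}>T/x_0$.
- Otherwise they either lie within the constant run $P_{i-1}$ or contain it. Their mean is then at most $0.04M/w_{i-1}<T/x_0$.

As $L\ge2x_0$, the numerator of (2) is no larger than at $x_0$. The denominator is strictly larger. This proves the claim.

*Joining blocks.* To join blocks we concatenate them and add $iH$ to the $i$th, where $H$ is large. A segment with a junction in its interior offers a gain that tends to infinity with $H$. By Lemma 3.2, a split chosen at a point $t$ that is not a junction has gain at most $n^3G(t-1,t,t+1)/2$, which does not depend on $H$.

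So for large $H$, BS and every scanning variant split at all the junctions first. After that, BS cannot split a hidden block until each other block has received the steps that it absorbs.

### 4.2 Lower bounds in Theorems 3.1 and 3.3

*Theorem 3.1.* Join a plateau block of length $\ell=n-m+4$ to $m-4$ single points. Let $\mathcal A$ consist of the junctions and the four changepoints of the plateau block, so that $Q(\mathcal A)=(2+o(1))\ell^{-3}$.

After the junctions, BS splits at the centre of the plateau block. Hence $\mathcal T_m$ omits one of the four jumps, and $B_m\ge(\frac18-o(1))\ell$. This gives the stated ratio. Here and in the rest of this subsection, $E_m>0$ follows from $0<B_k\le n^4E_m$.

Now let $1\le\beta\le\ell/17$. By (1), a segmentation that omits $u\ge1$ points of $\mathcal A$ has cost at least $(\frac1{16}-o(1))u\ell$, which exceeds $u\beta+Q(\mathcal A)$. Adding points to $\mathcal A$ saves at most $Q(\mathcal A)<\beta$. So PELT returns $\mathcal A$.

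*Theorem 3.3(a).* The case $j=0$ is covered above. For $1\le j\le m/25$, join

- $3j+1$ plateau blocks, each of length $\lfloor n/(12j+4)\rfloor$;
- $m-17j-6$ single points;
- a hidden block with $u=j$, which takes up the remaining length.

Since $m\le cn$, the plateau blocks are long enough, and the hidden block has length at least $n/2$. There are $m-14j-5$ junctions. The blocks need at most a further $4(3j+1)+(2j+1)=14j+5$ changepoints, so $E_m\le Cj^4/n^3$.

The hidden block is still intact after $(m-14j-5)+5(3j+1)=m+j$ steps. Thus $B_{m+j}\ge jn/8$, and the ratio is at least $cn^4/j^3$.

*Theorem 3.3(b).* Put $s=\lfloor m/6\rfloor$, $r=\lceil k/s\rceil$ and $\Lambda=\lfloor(n/m)^{2^{-r}}\rfloor$. Note that $r\le12k/m$.

If $\Lambda\ge100$, join $s$ spiral blocks to a hidden block with $u=s$. The spiral blocks have total length at most $n/3$ and absorb $rs\ge k$ steps, so $B_k\ge sn/6$. A fit with $5s+1\le m$ changepoints has cost at most $36rs/\Lambda\le72k/\Lambda$. The ratio is at least $c\Lambda nm/k$, as required.

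If $\Lambda<100$, we need only a ratio of $cnm/k$. Replace the spiral blocks by one alternating block of length $k+1$. Then $E_m\le4(k+1)$ and $B_k\ge sn/8$. $\square$

### 4.3 Lower bounds in Theorem 3.5

By rescaling the data we may choose $\beta$ freely. For (a), take $\beta=1$ and a hidden block of length $n$ with $u=1$. BS makes no split and has cost $n/4$, whereas $F\le3$.

For (b), take $\beta=\sqrt n$, $r=2\lfloor\sqrt n\rfloor$ and $d=\lfloor n/2\rfloor$. Let $y_1,\ldots,y_r$ be $2,-2,\ldots,2,-2$, let $y_d=-y_{d+1}=\sqrt{n/8}$, and let all other values be zero. Three changepoints give $F\le4r+3\beta\le11\sqrt n$.

Consider a segment $(i,n]$ with $i<r$, and put $L=n-i$. For large $n$, the gain at $d$ is at most 1. Now consider any other point $i+x$.

- If $i$ is even, the gain there is $4L/\{x(L-x)\}$ for odd $x<r-i$, and is zero otherwise.
- If $i$ is odd, the gain is $4x/\{L(L-x)\}$ for even $x<r-i$, and is $4(L-x)/(Lx)$ otherwise.

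In both cases the unique best split has $x=1$. So the tree begins with the nested splits $1,2,\ldots,r$.

A pruning that contains all of these pays a penalty of at least $r\beta\ge n/4$. Any other pruning leaves $y_d$ and $y_{d+1}$ in one segment, and has cost at least $n/4$. $\square$

### 4.4 Lower bound in Theorem 3.6

We construct a block of length $2d=n-m+4$ and join it to $m-4$ single points. Put $v=\sqrt d/2$, $T=d-1+v$ and $\varepsilon=T/d^2$. The first half of the block is $1,\ldots,1,1+v,\varepsilon$, and the second half is given by $y_{2d+1-i}=-y_i$. Splitting the whole block at $d$ gains
$$G_*=2T^2(1+d^{-2})^2/d=2d+4v+O(1).$$

We show that every split at another point, in any sub-interval, gains less. By symmetry take $t>d$. Let the *score* of an interval be its squared sum divided by its length. The gain $G(a,t,b)$ is at most the sum of the scores of $(a,t]$ and $(t,b]$.

The function $(x+v)^2/x$ is convex in $x$. So for large $d$, every interval within one half of the block has score at most $T^2/(d-1)=d+2v+O(1)$. The two halves have opposite signs, so this bound holds for all intervals.

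- If $t\ge d+2$, then $(t,b]$ has score at most $d$. The gain is at most $2d+2v+O(1)<G_*$.
- If $t=d+1$, then $(a,t]$ has score at most $\varepsilon^2$ or equal to $(x-2+v)^2/x$ for some $3\le x\le d+1$. By convexity this is at most $T^2/(d+1)$. The gain is at most $2dT^2/(d^2-1)<G_*$.

So every scanning variant uses a step at $d$, and omits one of the four jumps at $d\pm1,d\pm2$. Its cost is at least $v^2/2=d/8$, whereas $0<E_m\le2\varepsilon^2=O(d^{-2})$. $\square$

### 4.5 Gaussian noise and changes in variance

The small perturbation in the plateau block need not be chosen by an adversary. Let $n=2d$, and let the mean be $d^2$ at time $d-1$, be $-d^2$ at time $d+2$, and be zero elsewhere. Add independent standard Normal noise.

With probability tending to one, the first split is at $d-1$, $d$ or $d+1$. It is at $d$ when both ratios $S(d)/S(d\pm1)$ exceed $d/\sqrt{d^2-1}$. This happens when $y_d$ and $-y_{d+1}$ both exceed $\frac12+o_p(1)$, an event whose probability tends to $\Phi(-\frac12)^2\approx0.095$. On that event $B_4\ge(\frac1{32}-o_p(1))n^4$, whereas $E_4\le(1+o_p(1))n$.

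The lower bounds on $R$ also hold for changes in variance, the main example of Killick et al. (2012). For observations $x_i$ with known mean zero, the deviance of a segment is
$$(b-a)\log\Big(\frac1{b-a}\sum_{i=a+1}^bx_i^2\Big)-\sum_{i=a+1}^b\log x_i^2 .$$
With $x_i^2=1+\eta y_i$ this equals $\eta^2\mathcal C(a,b)/2+O(\eta^3)$. For small $\eta$, BS with this cost therefore follows a least-squares run on $y$, under some choice of ties. Our examples allow any such choice, so their bounds carry over as $\eta\to0$.

## 5. DISCUSSION

For least squares, these results give the limit of the improvement over Binary Segmentation that Killick et al. (2012) observed. With equal numbers of changepoints, at least four and $o(n)$, the improvement can be a factor of order $n^4$, and never exceeds $n^4$. Scanning all sub-intervals lowers the exponent only to three. For the penalised cost, optimal pruning still leaves a factor of order $\sqrt n$. These are worst-case statements, and we do not suggest that such ratios are typical.

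Three questions remain open. We have not found the exact exponent in Theorem 3.3(b) when $k/m$ is below a multiple of $\log\log(n/m)$. Our lower bounds on $R$ do not cover $m=2$ or $m=3$. Finally, our upper bounds are proved only for least squares, so the advantage of exact search could be larger for other likelihoods.

## APPENDIX: PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 3.2

Take $g\ge0$. After changing the sign of the data if necessary, $S(t)=g\sigma(t)$, and $S\le g\sigma$ at every integer in $[a,b]$. Hence
$$
\begin{aligned}
\bar y_{(p,t]}-\bar y_{(t,q]}&=\frac{S(t)-S(p)}{t-p}+\frac{S(t)-S(q)}{q-t}\\
&\ge g\left\{\frac{\sigma(t)-\sigma(p)}{t-p}+\frac{\sigma(t)-\sigma(q)}{q-t}\right\}\\
&\ge g\{2\sigma(t)-\sigma(t-1)-\sigma(t+1)\},
\end{aligned}
$$
where the last step uses the concavity of $\sigma$.

Let $s$ be the maximum of $\sigma$ on $[t-1,t+1]$. Since $\sigma''=-1/(4\sigma^3)$, the last expression is at least $g/(4s^3)$. Also $(t-p)(q-t)/(q-p)\ge\frac12$, so $G(p,t,q)\ge g^2/(32s^6)$. The lemma follows because $s^2\le(b-a)/4$ and $s^2\le D+1\le2D$. $\square$

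### A.2 Upper bounds in Theorems 3.1 and 3.3(a)

Fix $\mathcal A$ with $|\mathcal A|=m$ and $Q(\mathcal A)=E_m$. Call a step of BS a *miss* if its split point $t$ is not in $\mathcal A$.

For a miss, let $(p,q]$ be the segment containing $t$ in the common refinement of $\mathcal A$ and the current BS segmentation. Call $h^2=G(p,t,q)$ the *charge* of the miss. The miss lowers the cost of the common refinement by exactly its charge. Summing over the misses in the first $k$ steps gives
$$0\le Q(\mathcal A\cup\mathcal T_k)=E_m-\sum h^2. \tag{3}$$

Let $U=|\mathcal A\setminus\mathcal T_k|$, and let $g^2$ be the gain at any one of the first $k+1$ steps. We claim that
$$B_k\le Q(\mathcal A\cup\mathcal T_k)+2Ung^2. \tag{4}$$

Consider a segment $J$ of $\mathcal T_k$ with $u\ge1$ points of $\mathcal A$ in its interior. These cut it into $u+1\le2u$ pieces. The segment $J$ lies within a segment $I$ that was present just before the chosen step, and on $I$ we have $|S|\le g\sqrt n/2$. The cost of $J$ exceeds the total cost of its pieces $(p,q]$ by at most
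$$\sum(q-p)\big(\bar y_{(p,q]}-\bar y_I\big)^2=\sum\frac{\{S(q)-S(p)\}^2}{q-p}\le2ung^2 .$$
Summing over $J$ proves (4).

Now let $k=m+j$, and let $g^2$ be the smallest of the first $k$ gains. The number of misses is $W=U+j$. If $U=0$ then $B_k\le E_m$, so assume $U\ge1$.

When $j=0$, Lemma 3.2 gives $\sum h^2\ge2Ug^2/n^3$. By (3) and (4),
$$B_m\le E_m+(n^4-1)\sum h^2\le n^4E_m .$$

For general $j$, suppose that $i\ge1$ splits each create two segments of length at least $D$. Induction on the tree shows that $(i+1)D\le n$. So the $i$th largest value of $D$ among the misses is at most $n/i$, and Lemma 3.2 gives
$$\sum h^2\ge\frac{g^2}{256n^3}\sum_{i=1}^Wi^3\ge\frac{g^2W^4}{1024n^3}.$$
Since $U\le W$ and $W\ge j+1$, we have $2Ung^2\le2048\,n^4(j+1)^{-3}\sum h^2$. The bound again follows from (3) and (4). $\square$

### A.3 Proof of Proposition 3.4

Rescale so that $\lambda=1$, and consider only the first $k$ steps. Call a miss *cheap* if its charge is less than $\nu$. By (3), at most $E_m/\nu$ misses are not cheap.

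*Reduction to chains.* The *cluster* of a segment is the set of points of $\mathcal A$ in its interior. At most $m$ steps are not misses. At most $m-1$ misses have cluster points on both sides, since each of these separates two consecutive points of $\mathcal A$. A miss in a segment with an empty cluster has charge equal to its gain, so it is not cheap.

Every other miss lies to the left or to the right of a non-empty cluster $\Gamma$, and one of the two new segments again has cluster $\Gamma$. The misses of this kind for a given $\Gamma$ act on successive nested segments, and we call them a *chain*. Any two clusters are nested or disjoint. So there are at most $m$ clusters of size one, and at most $m-1$ larger ones.

Fix a chain, with gains $g_i^2\ge1$ and charges $h_i^2$, and put
$$N=1+\nu^{-1}\sum_ih_i^2 .$$
At most $N-1$ of its splits are not cheap. Let $\tau=\min\Gamma$ and $\tau'=\max\Gamma$. For the segment $(a,b]$ just before split $i$, put $z_i=Z(a,\tau,b)$ and $z_i'=Z(a,\tau',b)$. Both are at most $g_i$ in absolute value.

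Suppose that split $i$ is at $t<\tau$. Splitting at $t$ and at $\tau$ gives the same cost in either order, so $g_i^2+z_{i+1}^2=z_i^2+h_i^2$. Hence
$$z_{i+1}^2\le h_i^2,\qquad g_i^2\le z_i^2+h_i^2. \tag{5}$$
For a split to the right of $\Gamma$, the same holds with $z'$ in place of $z$.

If $\tau=\tau'$, then (5) gives $1\le g_{i+1}^2\le h_i^2+h_{i+1}^2$. No two consecutive splits are then cheap, so the chain has length at most $2N$.

*Geometry of a chain with $\tau<\tau'$.* On $(a,b]$ we can write $Z(a,t,b)=\langle y,\psi_t\rangle$, where $\psi_t$ is a unit vector. For $s<t$, the angle between $\psi_s$ and $\psi_t$ is acute, with squared cosine $(s-a)(b-t)/\{(t-a)(b-s)\}$.

Let $\alpha_i$ be the angle between $\psi_\tau$ and $\psi_{\tau'}$ just before split $i$, and put
$$\xi_i=\tan^2\alpha_i=\frac{(\tau'-\tau)(b-a)}{(\tau-a)(b-\tau')}.$$
Let $V_i=\mathcal C(a,b)-\mathcal C(a,\tau)-\mathcal C(\tau,\tau')-\mathcal C(\tau',b)$. This is the squared length of the projection of $y$ on the span of $\psi_\tau$ and $\psi_{\tau'}$, so
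$$V_i=z_i^2+\frac{(z_i'-z_i\cos\alpha_i)^2}{\sin^2\alpha_i}=z_i'^2+\frac{(z_i-z_i'\cos\alpha_i)^2}{\sin^2\alpha_i}. \tag{6}$$

We use four facts:
$$\xi_{i+1}\ge\xi_i\max\{1,\ g_i^2/(4h_i^2)\}, \tag{7}$$
$$0\le V_{i+1}=V_i-g_i^2+h_i^2, \tag{8}$$
$$V_i\sin^2\alpha_i\le4g_i^2, \tag{9}$$
$$g_i^2-h_i^2\le2h_{i-1}^2+2V_i\xi_i\qquad(i\ge2). \tag{10}$$

For (7), suppose by symmetry that the split is at $t<\tau$, and let $\phi$ be the angle between $\psi_t$ and $\psi_\tau$. Replacing $a$ by $t$ in the formula for $\xi_i$ shows that $\xi_i/\xi_{i+1}=\sin^2\phi$. The charge is the further gain from splitting at $t$ once $\tau$ has been used, so
$$h_i^2=\frac{\{Z(a,t,b)-z_i\cos\phi\}^2}{\sin^2\phi}\ge\frac{g_i^2(1-\cos\phi)^2}{\sin^2\phi}\ge\frac{g_i^2\sin^2\phi}{4}.$$
This proves (7).

Fact (8) follows from the definitions. Fact (9) holds because $V_i\sin^2\alpha_i=z_i^2+z_i'^2-2z_iz_i'\cos\alpha_i$.

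For (10), one of $|z_i|$ and $|z_i'|$ is at most $h_{i-1}$, by (5). By (6), the other is at most $h_{i-1}+\sqrt{V_i\xi_i}$. Now apply the second inequality in (5).

By (7), $\xi_i$ is non-decreasing, and it at least doubles at each cheap split. We count the cheap splits in three ranges of $\xi_i$.

*The range $\xi_i\ge1$.* Suppose that splits $i-1$, $i$ and $i+1$ are all cheap and all in this range, where $\sin^2\alpha\ge\frac12$. By (8) and (9),
$$g_i^2\le V_i+\nu\le V_{i-1}+\nu\le9g_{i-1}^2 .$$
By (7), $\xi_i\ge g_{i-1}^2/(4\nu)$. Hence $g_i^2/\xi_i\le36\nu$.

By (5) and symmetry we may assume that $z_i^2\le\nu$. Then (6) gives
$$V_i-g_i^2\le V_i-z_i'^2\le4z_i^2+2z_i'^2/\xi_i\le76\nu .$$
Using (8) twice gives $g_{i+1}^2\le78\nu<1$, a contradiction. So this range contains at most $2N$ cheap splits.

*The range $1/(100N)\le\xi_i<1$.* By the doubling property, this range contains at most $1+\log_2(100N)\le CN$ cheap splits.

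*The range $\xi_i<1/(100N)$.* Let $f$ be the first index in this range for which splits $f-1$ and $f$ are both cheap. At most $N$ cheap splits precede $f$. If there is no such index, the whole range contains at most $N$ cheap splits.

By (10), $V_f\xi_f\ge\frac13$, and so $V_f\ge33N$. The values of $\xi_i$ at the cheap splits in this range sum to at most $2/(100N)$, by doubling. Those at the other splits sum to at most $(N-1)/(100N)$. The total is at most $1/50$.

Facts (8) and (10) give $V_{i+1}\ge(1-2\xi_i)V_i-2h_{i-1}^2$. So for every $i\ge f$ in this range,
$$V_i\ge0.96V_f-2\nu N\ge V_f/2 .$$
Since $\sin^2\alpha_i\ge\xi_i/2$, fact (9) now gives $g_i^2\ge\xi_i/(48\xi_f)$.

Put $X_i=\xi_i/(192\nu\xi_f)$. By (7), $X_i$ is non-decreasing, and $X_{i+1}\ge X_i^2$ at each cheap split $i\ge f$ in this range. Also $X_f=1/(192\nu)\ge\nu^{-1/2}$.

Let $\ell_\Gamma$ be the smaller of the lengths of the segment of $\mathcal A$ that ends at $\tau$ and the one that starts at $\tau'$. The formula for $\xi_f$ shows that $1/\xi_f\le\ell_\Gamma$, so $X_i\le X_f\ell_\Gamma$ throughout the range. If the range contains $r$ cheap splits from $f$ onwards, then $X_f^{2^{r-1}}\le X_f\ell_\Gamma$. Therefore
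$$2^{r-1}\le1+\frac{2\log\ell_\Gamma}{\log(1/\nu)} .$$

Adding the three ranges and the splits that are not cheap, the chain has length at most
$$CN+\log_2\Big(1+\frac{2\log\ell_\Gamma}{\log(1/\nu)}\Big). \tag{11}$$

*Summing over chains.* By (3), the values of $N$ sum to at most $2m+E_m/\nu$.

Regard the segments of $\mathcal A$ as points on a line, and each cluster of size at least two as an arc joining the two segments that flank it. These arcs are distinct and do not cross. At most $n/x$ segments have length at least $x$, and there are at most $2s$ non-crossing arcs on $s$ points. So the $i$th largest $\ell_\Gamma$ is at most $2n/i$, and
$$\sum_\Gamma\log\ell_\Gamma\le m\log(2en/m).$$
Add terms with $\ell_\Gamma=1$ until there are $m$ terms. Jensen's inequality, applied to the second term of (11), then completes the proof. $\square$

### A.4 The remaining upper bounds

*Theorem 3.3(b).* If $26m/25\le k<4C_0m$, then part (a) gives $R\le C(nm/k)(n/m)^3$. This is enough, because $k/m$ is bounded.

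Suppose that $k\ge4C_0m$, and let $\lambda$ be the smallest of the first $k$ gains. By (3) and (4), $B_k\le E_m+2mn\lambda$, so we may assume $\lambda>0$. Take
$$\nu=\min\Big\{10^{-5},\ (2en/m)^{-4\cdot2^{-k/(2m)}}\Big\}.$$
In Proposition 3.4 the logarithmic term is then at most $k/2$, and $C_0m\le k/4$. Hence $\lambda\le4C_0E_m/(\nu k)$, and
$$B_k\le\Big(1+\frac{8C_0nm}{\nu k}\Big)E_m .$$
The result follows because $1/\nu\le C(n/m)^{4\cdot2^{-k/(2m)}}$. $\square$

*Theorem 3.5.* Write $F=E_m+\beta m$. If $m=0$, no first split has gain above $\beta$, so BS makes no split and is optimal. Suppose that $m\ge1$.

Given $\lambda>0$, stop BS once the largest gain is at most $\lambda$, and let $k$ be the number of steps made. Then $B_k\le E_m+2mn\lambda$ by (3) and (4). If no split remains, this holds because $B_k=0$.

Taking $\lambda=\beta$ and using $k\le n$ proves (a). For (b), take $\lambda=\beta/\sqrt n$. Proposition 3.4 with $\nu=10^{-5}$ gives $k\le C\sqrt n\,(m+E_m/\beta)$. Both $B_k$ and $\beta k$ are then at most $C\sqrt n\,F$. $\square$

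*Theorem 3.6.* Run the variant that examines all sub-intervals for $m$ steps. Let $g^2$ be the smallest of the $m$ maximal gains, and let $U$ be the number of points of $\mathcal A$ not selected. Then $U$ selected points lie outside $\mathcal A$.

At each such point $t$, Lemma 3.2 with $p=t-1$ and $q=t+1$ gives $(y_t-y_{t+1})^2\ge4g^2/n^3$. By (1), $Ug^2\le n^3E_m$.

Now insert the $U$ unselected points of $\mathcal A$ one at a time. Each insertion splits an interval that was examined at every step, so it gains at most $g^2$. After the last insertion the cost is at most $E_m$. The cost before the insertions was therefore at most $E_m+Ug^2\le(n^3+1)E_m$. $\square$
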